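\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lp}{\mathcal{L}_p}
\newcommand{\Ld}{\mathcal{L}_2}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tx}{\tilde x}
\newcommand{\tu}{\tilde u}
\newcommand{\ty}{\tilde y}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1} -}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\begin{document}

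\title{Incremental $\Lp$-gains of Lipschitz systems: a finiteness criterion and the exponents allowed by incremental asymptotic stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a nonlinear system has finite incremental $\Lp$-gain. For globally Lipschitz systems with $n$ states, we prove that it is enough to test pairs of inputs that coincide after some instant, and to compare the outputs after that instant only. The constant so obtained is an incremental Hankel gain. The incremental $\Ld$-gain is at most $2n$ times this constant plus the feedthrough gain, and the factor $2n$ is optimal. For the other exponents $p\in[1,\infty]$, the same bound holds with a larger factor that depends only on $n$. No stability, observability, reachability or differentiability assumption is needed.

We then use this criterion to determine what incremental asymptotic stability implies about these gains. The exponents for which the gain is finite always form an interval. Every interval of $[1,\infty]$, including the empty one, occurs for a continuous piecewise-affine system with at most 14 states that is globally incrementally asymptotically stable, uniformly in the input.
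\end{abstract}

\section{Introduction}

Incremental stability compares the trajectories of a system with one another. Its input-output form, which goes back to Zames~\cite{Zames}, asks that the system be a Lipschitz map between signal spaces. The Lipschitz constant on $\Ld$, called the incremental $\Ld$-gain, has been put forward as a nonlinear counterpart of the $H_\infty$ norm~\cite{Fromion2001}. Its finiteness is a stronger requirement than that of the ordinary gain, as saturated and Lur'e feedback loops show~\cite{Chitour1995,Heath}. The state space form asks that trajectories driven by the same input converge to each other~\cite{Angeli}. For minimal linear time-invariant systems the two forms are equivalent, and the choice of the space $\Lp$ does not matter.

For nonlinear systems, the incremental gain is characterized by a dissipation inequality on pairs of states, in which the two inputs are arbitrary~\cite{Romanchuk1996}. For piecewise-affine (PWA) systems, this leads to sufficient conditions in the form of linear matrix inequalities~\cite{Romanchuk1999,Waitman}. Waitman, Massioni, Bako, Scorletti and Fromion~\cite{Waitman} also ask how the two forms of stability are related. They show that a finite incremental $\Ld$-gain implies incremental asymptotic stability under uniform observability and reachability. They then state a converse for differentiable Lipschitz systems with a locally Lipschitz Jacobian.

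A converse is valuable because it reduces a question about different inputs to one about equal inputs. As stated in~\cite{Waitman}, however, it fails for an elementary reason (Example~\ref{ex:scalar}). This leaves two questions. Can a finite gain be recognized from the way outputs converge under equal inputs? And does incremental asymptotic stability constrain the gains at least for PWA systems, which have only finitely many Jacobians?

We answer the first question positively. Let $\eta_p$ be the incremental $\Lp$-gain of a globally Lipschitz system with $n$ states, and let $\ell$ be its feedthrough gain. Let $\kappa_p$ be the gain from a past difference of inputs to the future difference of outputs, the future input being common and arbitrary. Theorem~\ref{th:main} states that
\begin{equation}\label{eq:intro}
\kappa_2\le\eta_2\le \ell+2n\,\kappa_2,
\qquad
\kappa_p\le\eta_p\le \ell+2(3^n-1)\,\kappa_p\quad(1\le p\le\infty).
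\end{equation}

For linear time-invariant systems, the first bound follows from the classical estimate of Enns and Glover by twice the sum of the Hankel singular values~\cite{Enns,Glover}. For linear time-varying systems with one state, the equivalence of the two gains is Muckenhoupt's criterion for Hardy's inequality~\cite{Muckenhoupt}. With more states, the balanced truncation bounds of~\cite{Lall,Sandberg} involve the monotonicity or the variation in time of the singular values. Observability and controllability functions for nonlinear systems were introduced in~\cite{Scherpen}, and incremental and differential versions in~\cite{Besselink,Kawano}. The a priori error bounds in the last two works rest on quadratic estimates of these functions with constant matrices. For switched linear systems, finiteness of the $\Ld$-gain is characterized in~\cite{Chitour2017} under uniform observability. We know of no earlier bound of the form~\eqref{eq:intro} for general Lipschitz systems.

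We answer the second question negatively. The exponents $p$ with $\eta_p<\infty$ form an interval, which is an instance of nonlinear interpolation~\cite{Browder}. Theorem~\ref{th:intervals} shows that this is the only restriction: every interval is realized by a continuous, incrementally asymptotically stable PWA system. Such a system may therefore have no finite incremental gain at all, or have one for $p=2$ only. The finite gains in this construction are established through~\eqref{eq:intro}.

Section~\ref{se:defs} gives the definitions. Section~\ref{se:criterion} proves~\eqref{eq:intro}, and Section~\ref{se:examples} presents three examples. Section~\ref{se:connect} treats the relation with incremental asymptotic stability. Two approximation arguments are deferred to the appendix.

\subsection*{Notation}

The Euclidean norm is $|\cdot|$, the $\Lp$ norm is $\norm{\cdot}_p$, and $p'$ is the exponent conjugate to $p$. For a finite sequence of vectors $u_k$, $\norm{u}_p$ is the $\ell_p$ norm of the sequence $|u_k|$. For a block matrix $T$, $\norm{T}_p$ is the induced norm and $\norm{T}_*$ is the sum of the singular values. The \emph{Hankel blocks} of $T$ are the submatrices $H_k=(T_{ij})_{i\ge k,\,j<k}$. The symbols $\succeq$ and $\succ$ refer to the order on symmetric matrices.

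We write $r_+=\max(r,0)$, $\med$ for the median of three numbers, $\one$ for an indicator function and $*$ for causal convolution. A function $\beta(r,t)$ is of class $\mathcal{KL}$ if it is continuous, vanishes at $r=0$, increases in $r$ and decreases to zero as $t\to\infty$. The letters $C$ and $c$ denote positive constants that depend only on the system and on $p$.

\section{Incremental gains and stability}\label{se:defs}

\subsection{Preliminaries}

We consider systems
\begin{equation}\label{eq:sys}
y=\Sigma_{x_0}(u):\qquad \dot x=f(x,u),\quad y=h(x,u),\quad x(0)=x_0,
\end{equation}
with state in $\R^n$ and finite-dimensional input and output. Inputs are locally integrable on $[0,\infty)$. The state at time $t$ is denoted by $\phi(t,x_0,u)$. The initial state $x_0$ is fixed, and we write $\Sigma$ for $\Sigma_{x_0}$. The following assumption is in force throughout.

\begin{assumption}\label{ass:lip}
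The maps $f$ and $h$ are globally Lipschitz. The Lipschitz constant of $h$ with respect to $u$ is denoted by $\ell$ and called the feedthrough gain.
\end{assumption}

A \emph{continuous PWA system} is a system
\begin{equation}\label{eq:pwa}
\dot x=F(x)+Bu,\qquad y=G(x)+Du,
\end{equation}
where $F$ and $G$ are continuous, and affine on each of finitely many closed polyhedra that cover $\R^n$. It satisfies Assumption~\ref{ass:lip} with $\ell=\norm{D}_2$.

\subsection{Incremental $\Lp$-gain and Hankel gain}

\begin{definition}[Incremental $\Lp$-gain]
For $p\in[1,\infty]$, $\eta_p\in[0,\infty]$ is the smallest constant such that
\[
\norm{\Sigma(u)-\Sigma(\tu)}_p\le\eta_p\norm{u-\tu}_p
\]
whenever $u-\tu\in\Lp$. We set $\Pset(\Sigma)=\{p\in[1,\infty]:\eta_p<\infty\}$.
\end{definition}

The proof of Lemma~\ref{lem:sample} shows that compactly supported step inputs already determine $\eta_p$. Requiring $u,\tu\in\Ld$, as in~\cite{Waitman}, therefore gives the same value of $\eta_2$.

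\begin{definition}[Incremental Hankel gain]
$\kappa_p\in[0,\infty]$ is the smallest constant such that
\[
\norm{\Sigma(u)-\Sigma(\tu)}_{\Lp(t_0,\infty)}\le\kappa_p\norm{u-\tu}_p
\]
whenever $t_0\ge0$, $u-\tu\in\Lp$ and $u=\tu$ on $[t_0,\infty)$.
\end{definition}

The Hankel gain has a state space description. Define the observability and reachability distances
\begin{align*}
O_p(x,\tx)&=\sup_u\norm{\Sigma_x(u)-\Sigma_{\tx}(u)}_p,\\
R_p(x,\tx)&=\inf\big\{\norm{u-\tu}_{\Lp(0,t)}:\ t\ge0,\ \phi(t,x_0,u)=x,\ \phi(t,x_0,\tu)=\tx\big\}.
\end{align*}
By time invariance, $\kappa_p$ is the smallest constant with $O_p\le\kappa_pR_p$ wherever $R_p$ is finite. The function $O_p$ involves equal inputs only, and $R_p$ does not involve the output.

\subsection{Incremental asymptotic stability}

\begin{definition}[Incremental asymptotic stability]\label{def:das}
System~\eqref{eq:sys} is incrementally asymptotically stable if there is $\beta\in\mathcal{KL}$ such that
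\[
|\phi(t,x,u)-\phi(t,\tx,u)|\le\beta(|x-\tx|,t)
\]
for all $x,\tx\in\R^n$, all $t\ge0$ and all inputs $u$.
\end{definition}

This is the global notion of~\cite{Angeli,Waitman}, with no restriction on the input. Such a $\beta$ exists as soon as, for initial distances at most $R$, the distance stays below $CR$ and tends to zero uniformly in the initial states and the input; see~\cite{Kellett}.

\section{Incremental gain analysis of Lipschitz systems}\label{se:criterion}

We first reduce the problem to one about triangular matrices. Fix $\Delta>0$ and an integer $N$, and let $E$ be the operator that averages a signal over each interval $[(k-1)\Delta,k\Delta)$, $1\le k\le N$. On step inputs, $E\Sigma$ is a Lipschitz map between finite-dimensional spaces, and so are the maps $u\mapsto x(k\Delta)$. By Rademacher's theorem, they are all differentiable at almost every step input. Let $\mathcal T_\Delta$ be the set of derivatives of $E\Sigma$ at such inputs, for all $N$. The next lemma is proved in the appendix.

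\begin{lemma}\label{lem:sample}
Let $p\in[1,\infty]$.
\begin{enumerate}[(i)]
\item Every $T\in\mathcal T_\Delta$ satisfies $\norm{T}_p\le\eta_p$, and $\eta_p\le\limsup_{\Delta\to0}\sup_{T\in\mathcal T_\Delta}\norm{T}_p$.
\item Every $T\in\mathcal T_\Delta$ is block lower triangular. Its diagonal blocks have norm at most $\ell+o(1)$ as $\Delta\to0$, uniformly in $T$.
\item The Hankel blocks of every $T\in\mathcal T_\Delta$ have rank at most $n$ and satisfy $\norm{H_k}_p\le\kappa_p$.
\end{enumerate}
\end{lemma}

It remains to bound a triangular matrix by its Hankel blocks, independently of its size. The rank condition is essential. The matrix with entries $1/(i-j)$ below the diagonal has bounded Hankel blocks on $\ell_2$, but its norm grows like $\log N$.

\subsection{Two bounds for triangular matrices}

For $P,Q\succ0$, set
\[
X(P,Q)=P^{-1/2}\big(P^{1/2}QP^{1/2}\big)^{1/2}P^{-1/2},
\qquad
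\tau(P,Q)=\tr\big(P^{1/2}QP^{1/2}\big)^{1/2}.
\]
The matrix $X(P,Q)$ is the geometric mean of $P^{-1}$ and $Q$~\cite{Bhatia}. It is the only positive definite solution of $XPX=Q$, so that $X(Q,P)=X(P,Q)^{-1}$. The number $\tau(P,Q)$ is the sum of the square roots of the eigenvalues of $PQ$, so that $\tau(Q,P)=\tau(P,Q)$.

\begin{lemma}\label{lem:mean}
If $P\succ0$, $Q\succeq Q'\succ0$ and $\gamma\ge2\tau(P,Q)$, then
\[
Q-Q'\preceq\gamma\,\big(X(P,Q)-X(P,Q')\big).
\]
\end{lemma}

\begin{proof}
A congruence by $P^{1/2}$ reduces the claim to $P=I$, and by continuity we may assume $Q\succ Q'$. Put $X=Q^{1/2}$ and $X'=(Q')^{1/2}$. The square root is strictly monotone, so $Y=X-X'\succ0$. Since $Q-Q'=YX+X'Y$,
\[
\tr\big(Y^{-1/2}(Q-Q')Y^{-1/2}\big)=\tr X+\tr X'\le2\tau(P,Q).
\]
The eigenvalues of a positive definite matrix are at most its trace. Hence $Q-Q'\preceq2\tau(P,Q)Y$.
\end{proof}

\begin{proposition}\label{prop:two}
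Every strictly block lower triangular matrix $T$ satisfies
\[
\norm{T}_2\le2\max_k\norm{H_k}_*.
\]
\end{proposition}

\begin{proof}
Fix $\gamma>2\max_k\norm{H_k}_*$. We construct a time-varying storage function for the gain $\gamma$.

\step{Realization} Let $B_k$ be the inclusion of the $k$th block in the input space, and let $C_k$ be the $k$th block row of $T$. Then $y=Tu$ is given by
\[
x_1=0,\qquad x_{k+1}=x_k+B_ku_k,\qquad y_k=C_kx_k\qquad(1\le k\le N).
\]
For $1\le k\le N+1$, put
\[
P_k=\varepsilon I+\sum_{j<k}B_jB_j^T,\qquad Q_k=\varepsilon I+\sum_{i\ge k}C_i^TC_i .
\]
For $\varepsilon=0$, $P_k$ is the projector on the blocks $j<k$, and $P_kQ_kP_k$ is $H_k^TH_k$ bordered by zeros. Thus $\tau(P_k,Q_k)\to\norm{H_k}_*$ as $\varepsilon\to0$. Choose $\varepsilon>0$ such that $2\tau(P_k,Q_k)\le\gamma$ for all $k$.

\step{Dissipation inequality} Let $X_k=X(P_k,Q_k)$ and $Z_k=X(P_k,Q_{k+1})$. We apply Lemma~\ref{lem:mean} twice, the second time with the roles of $P$ and $Q$ exchanged:
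\[
C_k^TC_k\preceq\gamma(X_k-Z_k),\qquad B_kB_k^T\preceq\gamma\big(X_{k+1}^{-1}-Z_k^{-1}\big).
\]
By the second inequality, every vector $w$ satisfies
\begin{align*}
2w^Tx_{k+1}-w^TX_{k+1}^{-1}w
&\le\big(2w^Tx_k-w^TZ_k^{-1}w\big)+\big(2w^TB_ku_k-\gamma^{-1}|B_k^Tw|^2\big)\\
&\le x_k^TZ_kx_k+\gamma|u_k|^2 .
\end{align*}
Taking $w=X_{k+1}x_{k+1}$ and using the first inequality, we obtain
\[
x_{k+1}^TX_{k+1}x_{k+1}-x_k^TX_kx_k\le\gamma|u_k|^2-\gamma^{-1}|y_k|^2 .
\]
Summation over $k$ gives $\norm{y}_2\le\gamma\norm{u}_2$.
\end{proof}

For other exponents we argue differently. Over any stretch of time, either all free responses decay, or one of them persists and can be split off.

\begin{proposition}\label{prop:p}
Let $p\in[1,\infty]$ and let $T$ be strictly block lower triangular. If every $H_k$ has rank at most $n$ and satisfies $\norm{H_k}_p\le\kappa$, then $\norm{T}_p\le K_n\kappa$, where $K_n=2(3^n-1)$.
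\end{proposition}

\begin{proof}
We use induction on $n$. If $n=0$, then $T=0$. Let $n\ge1$, and let $\Pi_k$ set to zero the output blocks of index less than $k$. We regard the range $Y_k$ of $H_k$ as a space of outputs supported on the indices $\ge k$. Then $\Pi_lY_k\subseteq Y_l$ for $l\ge k$.

Set $k_1=1$, and let $k_{i+1}$ be the first index $l>k_i$ such that
\[
\norm{\Pi_ly}_p\le\tfrac12\norm{y}_p\qquad\text{for all }y\in Y_{k_i}.
\]
It exists because $\Pi_{N+1}=0$. The sets $I_i=\{k_i,\dots,k_{i+1}-1\}$ partition $\{1,\dots,N\}$. Let $T^{ji}$ be the part of $T$ that maps inputs on $I_i$ to outputs on $I_j$.

\step{Off-diagonal parts} If $u$ is supported on $I_i$, then $\Pi_{k_{i+1}}Tu$ lies in $Y_{k_{i+1}}$ and has norm at most $\kappa\norm{u}_p$. Each further truncation $\Pi_{k_{i+2}},\Pi_{k_{i+3}},\dots$ at least halves the norm. Hence $\norm{T^{ji}}_p\le2^{-(j-i-1)}\kappa$ for $j>i$. The parts with a given value of $j-i$ have disjoint rows and columns. Summing over $j-i\ge1$, the off-diagonal parts together have norm at most $2\kappa$.

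\step{Diagonal parts} Write $I_i=\{a,\dots,b\}$. If $a=b$, then $T^{ii}=0$. Otherwise, by the minimality of $k_{i+1}$, there is $v\in Y_a$ with $\norm{v}_p=1$ and $\norm{\Pi_bv}_p>1/2$. Choose a linear form $w$ of norm at most $2$ with $w=w\circ\Pi_b$ and $w(v)=1$. For $u$ supported on $I_i$, let $u_{<k}$ be its part on the indices less than $k$, and define
\[
(Su)_k=v_k\,w(Tu_{<k}),\qquad k\in I_i.
\]
The matrix $S$ is strictly block lower triangular. Since $k\le b$, we have $|w(Tu_{<k})|=|w(H_bu_{<k})|\le2\kappa\norm{u}_p$. Thus $\norm{S}_p\le2\kappa$, and the Hankel blocks of $T^{ii}-S$ have norm at most $3\kappa$.

The Hankel block of $T^{ii}-S$ at $k\in I_i$ maps $u$ to the restriction to $\{k,\dots,b\}$ of
\[
y-w(y)\,\Pi_kv,\qquad y=H_ku .
\]
This vector lies in $Y_k\cap\ker w$, which is a proper subspace of $Y_k$ because $w(\Pi_kv)=1$. So the rank is at most $n-1$, and the induction hypothesis gives $\norm{T^{ii}}_p\le2\kappa+3K_{n-1}\kappa$.

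Altogether $\norm{T}_p\le(4+3K_{n-1})\kappa=K_n\kappa$.
\end{proof}

\subsection{A necessary and sufficient condition for finite gain}

\begin{theorem}\label{th:main}
Let system~\eqref{eq:sys} have $n$ states and satisfy Assumption~\ref{ass:lip}. Then
\[
\kappa_2\le\eta_2\le\ell+2n\,\kappa_2,
\qquad
\kappa_p\le\eta_p\le\ell+2(3^n-1)\,\kappa_p\quad\text{for all }p\in[1,\infty].
\]
In particular, the incremental $\Lp$-gain is finite if and only if $O_p$ is bounded by a constant multiple of $R_p$. For no $n$ can the factor $2n$ be lowered.
\end{theorem}

\begin{proof}
The inequality $\kappa_p\le\eta_p$ follows from the definitions. Write $T\in\mathcal T_\Delta$ as the sum of its block diagonal and a strictly triangular matrix $T_0$, which has the same Hankel blocks as $T$. Lemma~\ref{lem:sample}(iii) gives $\norm{H_k}_*\le n\kappa_2$. Propositions~\ref{prop:two} and~\ref{prop:p} then yield $\norm{T_0}_2\le2n\kappa_2$ and $\norm{T_0}_p\le K_n\kappa_p$. The upper bounds follow from parts (i) and (ii) of the same lemma. Example~\ref{ex:sharp} shows that $2n$ is optimal.
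\end{proof}

The dissipation inequality can thus be split into two separate inequalities, one for equal inputs and one that ignores the output.

\begin{corollary}\label{cor:pair}
Under Assumption~\ref{ass:lip}, let $1\le p<\infty$. Then $\eta_p<\infty$ if and only if there are $\kappa>0$ and functions $V,W:\R^n\times\R^n\to[0,\infty]$, with $W(x_0,x_0)=0$ and $V\le\kappa^pW$, such that all pairs of trajectories satisfy
\begin{align*}
V(x(t),\tx(t))+\int_0^t|y-\ty|^p&\le V(x(0),\tx(0))&&\text{if }u=\tu,\\
W(x(t),\tx(t))&\le W(x(0),\tx(0))+\int_0^t|u-\tu|^p&&\text{for all }u,\tu .
\end{align*}
In that case the upper bounds of Theorem~\ref{th:main} hold with $\kappa$ in place of $\kappa_p$.
\end{corollary}

\begin{proof}
The inequalities imply $O_p^p\le V$ and $W\le R_p^p$, so $\kappa_p\le\kappa$. Conversely, if $\eta_p<\infty$, take $V=O_p^p$, $W=R_p^p$ and $\kappa>\kappa_p$. Both inequalities then follow by concatenating inputs.
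\end{proof}

\begin{remark}
The proof of the bounds does not use time invariance. Consider a linear time-varying system with bounded coefficients and no feedthrough, and let $\sigma_i(t)$ be its Hankel singular values at time $t$. Each $H_k$ is a compression of a Hankel operator of the system. Proposition~\ref{prop:two} therefore bounds the $\Ld$-gain by $2\sup_t\sum_i\sigma_i(t)$, however the $\sigma_i$ oscillate.
\end{remark}

\subsection{Variations of piecewise-affine systems}

The maps $F$ and $G$ in~\eqref{eq:pwa} have one-sided directional derivatives everywhere. The derivative $F'(x;\xi)$ equals $A\xi$, where $A$ is the Jacobian of $F$ on one of the polyhedra containing $x$, and likewise for $G$. Along a trajectory $x(\cdot)$ issued from $x_0$, the \emph{variational system} is
\begin{equation}\label{eq:var}
\dot\xi=F'(x;\xi)+B\nu,\qquad\zeta=G'(x;\xi)+D\nu,\qquad\xi(0)=0 .
\end{equation}
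The next lemma, proved in the appendix, is a nonsmooth version of the familiar link between an incremental gain and the gains of the linearizations~\cite{Fromion2001}.

\begin{lemma}\label{lem:var}
For a continuous PWA system, $\eta_p$ is the supremum of $\norm{\zeta}_p$ over all trajectories issued from $x_0$ and all $\nu$ with $\norm{\nu}_p\le1$. Likewise, $\kappa_p$ is the supremum of $\norm{\zeta}_{\Lp(t_0,\infty)}$ over the same data and all $t_0\ge0$ such that $\nu$ vanishes after $t_0$.
\end{lemma}

\section{Examples}\label{se:examples}

Example~\ref{ex:sharp} is the classical extremal case of the Enns--Glover bound. Example~\ref{ex:scalar} is a Lipschitz variant of the standard system $\dot x=-x^3+u$. Example~\ref{ex:planar} shows that the exponent already matters in the plane, even when a quadratic storage function exists. In all three, $x_0=0$.

\begin{example}\label{ex:sharp}
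For $a>1$, let $\dot x_i=-a^ix_i+\sqrt{2a^i}\,u$ for $1\le i\le n$, and $y=\sum_i\sqrt{2a^i}\,x_i$. The frequency response is largest at zero frequency, so $\eta_2=2n$. Both Gramians equal the matrix with entries $2a^{(i+j)/2}/(a^i+a^j)$, and $\kappa_2$ is its largest eigenvalue. This matrix tends to the identity as $a\to\infty$, so $\eta_2/\kappa_2\to2n$.
\end{example}

\begin{example}\label{ex:scalar}
Let $\dot x=-x+\tanh x+u$ and $y=x$. Under equal inputs, $e=|x-\tx|$ satisfies $\dot e\le-e+2\tanh(e/2)$. The right-hand side is negative for $e>0$, so the system is incrementally asymptotically stable. However, $\varepsilon^{-1}\Sigma(\varepsilon\nu)(t)\to\int_0^t\nu$ as $\varepsilon\to0$. By Fatou's lemma, $\eta_p$ is at least the gain of an integrator, which is infinite for every $p$. The vector field is smooth and globally Lipschitz, so the last theorem of~\cite[Section~5.3]{Waitman} does not hold as stated.
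\end{example}

\begin{example}\label{ex:planar}
Consider the continuous PWA system with output $y=x_2$ and
\begin{align*}
\dot x_1&=(x_2)_+-x_1+\med\big({-|x_2|},x_1,|x_2|\big),\\
\dot x_2&=-3x_2-\med\big({-(x_2)_+},x_1,(x_2)_+\big)+u .
\end{align*}
We claim that $\Pset(\Sigma)=\{2\}$. Put
\[
A(k)=\begin{pmatrix}0&k\\-k&-3\end{pmatrix}.
\]
The Jacobian is $A(1)$ on $\{|x_1|<x_2\}$ and $A(0)$ on $\{|x_1|<-x_2\}$. On the remaining regions its rows are $(-1,b)$ and $(0,b')$, with $|b|\le2$ and $b'\le-2$. Every Jacobian $A$ thus satisfies $\xi^TA\xi\le-\xi_2^2$. Hence $|x-\tx|^2$ is a storage function, and $\eta_2\le1$.

The input can impose $x_2=e^{2t}w(t)$ for any Lipschitz $w$ with $w(0)=0$ and $|w|\le1$. Then $|x_1|\le\int_0^t|x_2|<e^{2t}/2$, so the Jacobian is $A(1)$ when $w=1$ and $A(0)$ when $w=-1$. Let $w$ alternate rapidly between these values, with transitions of vanishing total duration. The coefficients of~\eqref{eq:var} can in this way be made to converge weakly to $A(k(t))$, for any step function $k$ with values in $[0,1]$. The solutions then converge locally uniformly. By Lemma~\ref{lem:var}, $\eta_p$ is at least the gain of each such limit system.

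For small $k>0$, $A(k)$ has an eigenvalue $-\lambda$ with $\lambda\sim k^2/3$, with right eigenvector $(1,-\lambda/k)$ and left eigenvector $(1,\lambda/k)$. The mode $A(1)$ is controllable and observable.

If $p<2$, use $A(1)$ for one unit of time to reach the right eigenvector with a bounded input, and then switch to $A(k)$. The output is $-(\lambda/k)e^{-\lambda t}$, and its norm is of order $k^{1-2/p}$.

If $p>2$, use $A(k)$ with $\nu=\lambda^{1/p}$ for a time $1/\lambda$, so that $\norm{\nu}_p=1$. This brings $\xi_1+(\lambda/k)\xi_2$ to $(1-e^{-1})\lambda^{1/p}/k$. A switch to $A(1)$ then gives an output of norm at least $ck^{2/p-1}$.

In both cases, letting $k\to0$ gives $\eta_p=\infty$.
\end{example}

\section{Incremental $\Lp$-gains under incremental asymptotic stability}\label{se:connect}

The failure in Example~\ref{ex:scalar} comes from a Jacobian that degenerates continuously at one point. This cannot happen in a PWA system, so one might expect the converse theorem to survive in that class. We show that it does not, and we determine all the sets $\Pset(\Sigma)$ that can occur.

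\subsection{A family of piecewise-affine systems}

Let $\sat\alpha=\med(0,\alpha,1)$, and define the \emph{gate}
\[
\Gamma(r,\alpha)=\med(-\sat\alpha,\ r,\ \sat\alpha).
\]
We write $\delta$ for a directional derivative. Inspection of the affine pieces of $\Gamma$ gives three rules.
\begin{enumerate}
\item[(G1)] $|\delta\Gamma|\le\one_{\alpha\ge0}\,(|\delta r|+|\delta\alpha|)$, and the term $|\delta\alpha|$ can be dropped if $\alpha\notin[0,1]$.
\item[(G2)] $\delta(r-\Gamma)=d\,(\delta r+\theta\,\delta\alpha)$, where $d\in\{0,1\}$, $|\theta|\le1$, and $d=1$ if $\alpha<0$.
\item[(G3)] If $r=0$ and $\delta\alpha=0$, then $\delta\Gamma=\one_{\alpha>0}\,\delta r$.
\end{enumerate}

Let $L$ be the filter that maps $g$ to the solution of $\dot w=-w+g$. For $j\in\{1,2\}$, the cascade $L^j$ has $j$ states and impulse response $k_j(t)=t^{j-1}e^{-t}$. Fix parameters $\lambda_1,\lambda_2\in[1,\infty]$ and $j_1,j_2\in\{1,2\}$. With $u\in\R^6$ and $v=(r,\alpha_1,\beta_1,\alpha_2,\beta_2,\mu)$, consider the system
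\begin{equation}\label{eq:family}
\begin{aligned}
\dot v&=-v+u, & w_1&=L^{j_1}\,\Gamma(r,\alpha_1-1),\\
\dot m_i&=-\lambda_im_i+\sat\alpha_i\quad(i=1,2),\qquad & \dot s&=-s+\Gamma(s,\rho)+\Gamma(w_1,\beta_1-1),\\
\dot z&=\omega, & w_2&=L^{j_2}\,\Gamma(s,\alpha_2-1),
\end{aligned}
\end{equation}
with output $y=\Gamma(w_2,\beta_2-1)$ and $x_0=0$, where
\[
\omega=\sat\mu-z,\qquad\psi_i=\min(\sat m_i,\sat\beta_i),\qquad
\rho=\min\big(\omega-\psi_1-\psi_2,\ 1-\omega,\ |\beta_1-\tfrac32|-1\big).
\]
If $\lambda_i=\infty$, the state $m_i$ is omitted and $\psi_i=0$. This is a continuous PWA system with at most 14 states and $D=0$. The origin is an equilibrium for $u=0$.

The state $s$ is a memory, written through channel 1 and read through channel 2. Each channel consists of a gate, a filter and a second gate. Small values of $s$ are kept without loss while $\rho>0$, which requires the bounded variable $z$ to grow faster than the costs $\psi_i$. If the two gates of a channel open a time $T$ apart, the signal is attenuated by about $k_j(T)$ and the cost is about $e^{-\lambda T}$. The comparison of these two rates selects the exponents
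\[
J(\lambda,1)=[\lambda,\infty],\quad J(\lambda,2)=(\lambda,\infty]\quad\text{for }\lambda<\infty,
\qquad J(\infty,j)=\{\infty\}.
\]

\subsection{Intermediate results}

\begin{proposition}\label{prop:das}
System~\eqref{eq:family} is incrementally asymptotically stable.
\end{proposition}

\begin{proof}
Take two trajectories with the same input and with initial states at distance at most $R$. The variables $v$, $m_i$, $z$ and the states of $L^{j_1}$ form a cascade of linear filters with rates at least 1 and Lipschitz couplings. Their differences are therefore at most $CRe^{-t/2}$. The gate $\Gamma(\cdot,\rho)$ is nondecreasing, 1-Lipschitz and bounded by $\sat\rho$. So $g=|s-\tilde s|$ satisfies
\[
\dot g\le-(g-2\sat\rho)_++C_1Re^{-t/2}
\]
for some constant $C_1$. Thus $\hat g=g+2C_1Re^{-t/2}$ is nonincreasing and at most $CR$.

Fix $\varepsilon\in(0,1)$ and let $Z=\{t:\omega(t)\notin(\varepsilon,1)\}$. On $Z$ we have $\sat\rho\le\varepsilon$. Outside $Z$ we have $|z|<1$. The derivative of $\med(-1,z,1)$ is therefore at least $\varepsilon$ outside $Z$, and it is at least $-1$ almost everywhere. As this function increases by at most 2, any interval of length $T$ meets $Z$ in measure at least $(\varepsilon T-2)/2$.

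Once $2C_1Re^{-t/2}\le\varepsilon$, the function $\hat g$ decreases at rate at least $\varepsilon$ on $Z$ as long as $\hat g\ge4\varepsilon$. Hence $\hat g\le4\varepsilon$ after a time that depends only on $R$ and $\varepsilon$. Finally, $L^{j_2}$ is a stable filter whose two inputs differ by at most $g+|\alpha_2-\tilde\alpha_2|$. The whole state difference thus stays below $CR$ and tends to zero uniformly.
\end{proof}

The next lemma bounds what a channel transmits in terms of its cost. We write $e_\lambda(t)=e^{-\lambda t}$ and $e_\infty=0$.

\begin{lemma}\label{lem:channel}
Let $q\in J(\lambda,j)$. Let $\chi,\chi'$ be indicator functions of measurable subsets of an interval $I$, and let $W:I\to[0,1]$ be nonincreasing. Then
\[
\norm{\chi'\cdot\big(k_j*(\chi W)\big)}_q\le C(1+M)^{1/q},
\qquad M=\int_I\chi'\,W\,(e_\lambda*\chi),
\]
where $C$ depends only on $\lambda$, $j$ and $q$.
\end{lemma}

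\begin{proof}
For $q=\infty$ this follows from $\int_0^\infty k_j=1$. Let $q<\infty$, so that $\lambda<\infty$. We first show that
\begin{equation}\label{eq:rearr}
(k_j*\chi)^q\le C\,(e_\lambda*\chi).
\end{equation}
Where $e_\lambda*\chi$ vanishes, so does $k_j*\chi$. At any other point, write $e_\lambda*\chi=e^{-\lambda T}$ with $T\ge0$. The function $k_j(\sigma)e^{\lambda\sigma}$ is nondecreasing because $\lambda\ge1$. Hence the lags $\sigma\le T$ contribute at most $k_j(T)$ to $k_j*\chi$. The lags $\sigma>T$ contribute at most $\int_T^\infty k_j=(1+T)^{j-1}e^{-T}$. Thus $k_j*\chi\le2(1+T)^{j-1}e^{-T}$, and~\eqref{eq:rearr} follows because $q\in J(\lambda,j)$.

Next, $k_j*(\chi W)\le W\cdot(k_j*\chi)+\Theta$ on $I$, where
\[
\Theta(t)=\int_{\tau\in I,\ \tau<t}k_j(t-\tau)\big(W(\tau)-W(t)\big)\,d\tau\in[0,1].
\]
For each lag $\sigma$, the integral of $W(t-\sigma)-W(t)$ with respect to $t$ is at most $\sigma$. So $\int_I\Theta^q\le\int_I\Theta\le\int_0^\infty\sigma k_j(\sigma)\,d\sigma\le2$. Together with~\eqref{eq:rearr} and $W^q\le W$, this proves the claim.
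\end{proof}

\begin{proposition}\label{prop:finite}
If $p'\in J(\lambda_1,j_1)$ and $p\in J(\lambda_2,j_2)$, then system~\eqref{eq:family} has $\eta_p<\infty$.
\end{proposition}

\begin{proof}
By Theorem~\ref{th:main}, it suffices to bound $\kappa_p$, for which we use Lemma~\ref{lem:var}. Fix a trajectory issued from $0$ and a variation $\nu$ with $\norm{\nu}_p\le1$ that vanishes after $t_0$. Along the trajectory, $z$ and $m_i$ stay in $[0,1]$. With $\chi_i=\one_{\alpha_i\ge1}$ and $\chi_i'=\one_{\beta_i\ge1}$, we therefore have
\begin{equation}\label{eq:cost}
\psi_i\ge\chi_i'\,(e_{\lambda_i}*\chi_i).
\end{equation}

Let $\Lambda$ be the sum of $|\delta\rho|$ and the absolute values of the components of $\delta v$. By the cascade structure, $\norm{\Lambda}_p\le C$. For the same reason, $\Lambda$ and $|\delta w_1|$ are at most $C$ at all times, and at most $Ce^{-(t-t_0)/2}$ after $t_0$.

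Let $d(t)$ be given by (G2) for the gate $\Gamma(s,\rho)$. Where $d=0$ we have $\rho\ge0$, and hence $\beta_1-1\notin[0,1]$. Rules (G1) and (G2) give
\begin{equation}\label{eq:ds}
\delta\dot s=-d\,\delta s+b,\qquad|b|\le d\Lambda+\chi_1'|\delta w_1|,\qquad|\delta w_1|\le k_{j_1}*(\chi_1\Lambda).
\end{equation}

\step{Bound on the cost} We have $\psi_1+\psi_2\le\dot z+3d$. Where $d=0$ this follows from $\rho\ge0$, and elsewhere from $\dot z\ge-1$. Let $W(t)=\exp\big({-a}\,|\int_{t_*}^td\,|\big)$, with $a\in\{1,\frac14\}$, on an interval having $t_*$ as an endpoint. Then $W$ is monotone and $\int Wd\le4$. Integration by parts gives $\int W\dot z\le2$ on every bounded subinterval. Hence
\begin{equation}\label{eq:budget}
\int W\psi_i\le14 .
\end{equation}

\step{Bound on the memory} Fix $t_*\ge0$ and take $W(t)=\exp(-\int_t^{t_*}d)$ on $[0,t_*]$. By~\eqref{eq:ds} and Fubini's theorem,
\[
|\delta s(t_*)|\le\int_0^{t_*}\Lambda(\tau)\Big[W(\tau)d(\tau)+\chi_1(\tau)\int_\tau^{t_*}k_{j_1}(t-\tau)\chi_1'(t)W(t)\,dt\Big]d\tau .
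\]
The first term in the bracket takes values in $[0,1]$ and has integral at most 1, so its $\mathcal L_{p'}$ norm is at most 1. To the second term we apply Lemma~\ref{lem:channel} in reversed time, with $q=p'$. Since $W$ is nondecreasing, \eqref{eq:cost} and~\eqref{eq:budget} give
\[
M=\iint_{0<\tau<t<t_*}\chi_1'(t)\,e_{\lambda_1}(t-\tau)\,\chi_1(\tau)\,W(\tau)\,d\tau\,dt\le\int_0^{t_*}W\psi_1\le14 .
\]
H\"older's inequality now shows that $|\delta s|\le C$ at all times.

\step{Bound on the output} Take $W(t)=\exp(-\frac14\int_{t_0}^td)$ on $[t_0,\infty)$. Then $1/W(\tau)\le e^{(\tau-t_0)/4}$ and $|b(\tau)|\le Ce^{-(\tau-t_0)/2}$, so
\[
|\delta s(t)|\le W(t)\Big(|\delta s(t_0)|+\int_{t_0}^t\frac{|b|}{W}\Big)\le CW(t).
\]
By (G1), for $t\ge t_0$,
\[
|\zeta|\le C\chi_2'\cdot\big(k_{j_2}*(\one_{[t_0,\infty)}\chi_2W)\big)+Ce^{-(t-t_0)/2}.
\]
The last term collects the contributions of $\delta\alpha_2$, of $\delta\beta_2$ and of the times before $t_0$. Lemma~\ref{lem:channel} applies with $q=p$, and $M\le14$ by~\eqref{eq:cost} and~\eqref{eq:budget}. Thus $\norm{\zeta}_{\Lp(t_0,\infty)}\le C$.
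\end{proof}

\begin{proposition}\label{prop:infinite}
If $p'\notin J(\lambda_1,j_1)$ or $p\notin J(\lambda_2,j_2)$, then system~\eqref{eq:family} has $\eta_p=\infty$.
\end{proposition}

\begin{proof}
The input $u=\dot v+v$ imposes any Lipschitz function $v$ with $v(0)=0$. We take $r\equiv0$, so that $w_1=s=w_2=0$.

\step{Reference trajectory} A \emph{cycle} of channel $i$ with delay $T_i\ge1$ lasts $T_i+6$. In time measured from its start, $\alpha_i$ is the trapezoid supported on $[0,3]$ and equal to 3 on $[1,2]$. The signal $\beta_i$ is a trapezoid supported in $[T_i+3,T_i+6]$ and equal to 3 on $[T_i+4,T_i+5]$. Outside the cycles of channel $i$, $\alpha_i=\beta_i=0$.

We run $N_1\ge1$ cycles of channel 1 and then $N_2\ge1$ cycles of channel 2, subject to
\begin{equation}\label{eq:N}
N_i\,e_{\lambda_i}(T_i)\le1/20 .
\end{equation}
The edges of $\beta_1$ are taken so steep that $\beta_1$ spends a total time at most 1 in $[\frac12,\frac52]$.

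The cost $\psi_i$ vanishes outside the support of $\beta_i$, and on it $\psi_i\le e_{\lambda_i}(T_i)$. So $\psi_1+\psi_2\le1/20$ and $\int(\psi_1+\psi_2)\le3/10$. Set
\[
\omega=\psi_1+\psi_2+\tfrac1{10}te^{-t},\qquad z=\int_0^t\omega,\qquad\mu=z+\omega .
\]
Then $0\le\mu\le1/2$, so these choices are consistent with~\eqref{eq:family}. For $t>0$ we have $\rho>0$ unless $\beta_1\in[\frac12,\frac52]$. Hence $d=\one_{\rho\le0}$ has integral at most 1.

\step{Variation} Take $\delta r=\alpha_1$, and let the other components of $\delta v$ vanish. Then $\norm{\nu}_p\le CN_1^{1/p}$. By (G3),
\begin{align*}
\delta w_1&=k_{j_1}*(\one_{\alpha_1>1}\delta r), & \delta\dot s&=-d\,\delta s+\one_{\beta_1>1}\delta w_1,\\
\delta w_2&=k_{j_2}*(\one_{\alpha_2>1}\delta s), & \zeta&=\one_{\beta_2>1}\delta w_2,
\end{align*}
and all these signals are nonnegative. The lags between the two plateaus of a cycle lie in $[T_i+2,T_i+4]$, where $k_{j_i}\ge k_{j_i}(T_i+4)$. After the cycles of channel 1, we therefore have $\delta s\ge3e^{-1}N_1k_{j_1}(T_1+4)$ forever. It follows that $\zeta\ge N_1k_{j_1}(T_1+4)\,k_{j_2}(T_2+4)$ on $N_2$ intervals of unit length. By Lemma~\ref{lem:var},
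\[
\eta_p\ge c\,\Big[N_1^{1/p'}k_{j_1}(T_1+4)\Big]\Big[N_2^{1/p}k_{j_2}(T_2+4)\Big].
\]

Each bracket has the form $N^{1/q}k_j(T+4)$, and for at least one of them $q\notin J(\lambda,j)$. We keep the other bracket fixed. If $\lambda=\infty$, then $q<\infty$ and~\eqref{eq:N} allows $N\to\infty$ with $T$ fixed. If $\lambda<\infty$, take $N=\lfloor e^{\lambda T}/20\rfloor$. The bracket is then of order $T^{j-1}e^{(\lambda/q-1)T}$. This tends to infinity with $T$, since either $q<\lambda$, or $q=\lambda$ and $j=2$.
\end{proof}

\subsection{The possible sets of exponents}

\begin{theorem}\label{th:intervals}
For a set $J\subseteq[1,\infty]$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item $J$ is an interval, possibly empty or reduced to a point.
\item $J=\Pset(\Sigma)$ for some system~\eqref{eq:sys} that satisfies Assumption~\ref{ass:lip}.
\item $J=\Pset(\Sigma)$ for some continuous PWA system with at most 14 states, six inputs, one output, $D=0$ and $x_0=0$, which is incrementally asymptotically stable and satisfies $\norm{\Sigma(u)}_p\le\norm{u}_p$ for all $p\in[1,\infty]$.
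\end{enumerate}
\end{theorem}

\begin{proof}
It is clear that (iii) implies (ii).

Assume (ii), and let $p_0<p<p_1$ with $p_0,p_1\in J$. By Lemma~\ref{lem:sample}(i), every $T\in\mathcal T_\Delta$ satisfies $\norm{T}_{p_0}\le\eta_{p_0}$ and $\norm{T}_{p_1}\le\eta_{p_1}$. The Riesz--Thorin theorem gives $\norm{T}_p\le2\max(\eta_{p_0},\eta_{p_1})$, where the factor 2 accounts for complexification. By the same lemma, $p\in J$. This proves (i).

Assume (i). The sets $J(\lambda,j)$ are exactly the subintervals of $[1,\infty]$ that contain $\infty$. Their images under $p\mapsto p'$ are exactly those that contain 1. We can therefore choose the parameters so that
\[
J=\{p:\ p'\in J(\lambda_1,j_1),\ p\in J(\lambda_2,j_2)\}.
\]
The empty set corresponds to $\lambda_1=\lambda_2=\infty$. By Propositions~\ref{prop:finite} and~\ref{prop:infinite}, system~\eqref{eq:family} has $\Pset(\Sigma)=J$. By Proposition~\ref{prop:das}, it is incrementally asymptotically stable. Finally, $|y|\le\sat(\beta_2-1)\le|v|$ and $\norm{v}_p\le\norm{u}_p$. This proves (iii).
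\end{proof}

\begin{remark}
Theorem~\ref{th:intervals} does not affect the implication from finite gain to incremental asymptotic stability proved in~\cite{Waitman}. It does limit what the two properties guarantee together. With $J=\{2\}$, a continuous PWA system has both of them, and yet its incremental peak-to-peak gain is infinite.
\end{remark}

\section{Concluding remarks}

For globally Lipschitz systems of finite order, a finite incremental gain can be recognized from the convergence of the outputs under equal inputs. The convergence must be measured against the input effort needed to separate the states. For $p=2$, this test loses no more for nonlinear systems than it does in the worst linear case. Convergence in the sense of a $\mathcal{KL}$ estimate, by contrast, places no restriction on the set of exponents with finite gain, even for continuous PWA systems.

Some questions are left open. We do not claim that the factor $2(3^n-1)$ for $p\ne2$ is optimal, nor that 14 is the least order in Theorem~\ref{th:intervals}. The systems~\eqref{eq:family} cannot reach every state from the origin, and we have not determined which intervals occur under the uniform reachability and observability conditions of~\cite{Waitman}. Finally, our results do not cover PWA systems with a discontinuous right-hand side.

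\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:sample}}

Step signals are identified with the sequences of their values. This multiplies the input and output norms by the same factor. Step inputs are extended by zero after time $N\Delta$.

\step{(i)} The operator $E$ does not increase any $\Lp$ norm. So $E\Sigma$ has Lipschitz constant at most $\eta_p$, and $\norm{T}_p\le\eta_p$. Conversely, the Lipschitz constant of a Lipschitz map between finite-dimensional normed spaces is the essential supremum of the norm of its derivative. Take inputs $u,\tu$, a horizon $t_f$, and $\Delta=t_f/N$. Then
\[
\norm{E\Sigma(Eu)-E\Sigma(E\tu)}_{\Lp(0,t_f)}\le\sup_{T\in\mathcal T_\Delta}\norm{T}_p\ \norm{u-\tu}_p .
\]
As $N\to\infty$, $Eu\to u$ in $\mathcal L_1(0,t_f)$. By Gronwall's inequality, $\Sigma$ is continuous on this space, so $E\Sigma(Eu)\to\Sigma(u)$ in it, and likewise for $\tu$. A subsequence converges almost everywhere. The $\Lp$ norm is lower semicontinuous under such convergence for every $p\in[1,\infty]$. Letting $t_f\to\infty$ gives the claim.

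\step{(ii)} Triangularity is causality. Let $K$ be a Lipschitz constant of $f$ and $h$ in each argument. Changing $u_k$ by $w$ changes the state on the $k$th interval by at most $(e^{K\Delta}-1)|w|$. It therefore changes the output there by at most $\big(\ell+K(e^{K\Delta}-1)\big)|w|$.

\step{(iii)} Let $w$ be supported on the indices less than $k$. The inputs $u$ and $u+\varepsilon w$ coincide after $t_0=(k-1)\Delta$, so $\norm{H_kw}_p\le\kappa_p\norm{w}_p$. Suppose now that $w$ lies in the kernel of the derivative of $u\mapsto x(t_0)$. Then $x(t_0)$ changes by $o(\varepsilon)$. For a fixed future input, the outputs on $[t_0,N\Delta]$ are Lipschitz functions of $x(t_0)$, so they also change by $o(\varepsilon)$. Hence $H_kw=0$. This kernel has codimension at most $n$, so $H_k$ has rank at most $n$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

For $\varepsilon>0$, the quotient $\xi_\varepsilon=\varepsilon^{-1}\big(\phi(\cdot,x_0,u+\varepsilon\nu)-x\big)$ solves $\dot\xi_\varepsilon=F_\varepsilon(t,\xi_\varepsilon)+B\nu$, where
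\[
F_\varepsilon(t,\xi)=\varepsilon^{-1}\big(F(x(t)+\varepsilon\xi)-F(x(t))\big).
\]
The maps $F_\varepsilon(t,\cdot)$ vanish at zero, have a common Lipschitz constant and converge pointwise to $F'(x(t);\cdot)$. By dominated convergence and Gronwall's inequality, $\xi_\varepsilon\to\xi$ locally uniformly. The difference quotients of the output then converge pointwise to $\zeta$. By lower semicontinuity of the norm, the two suprema are at most $\eta_p$ and $\kappa_p$.

Conversely, let $\nu=\tu-u$, and let $\zeta_\theta$ be the output of~\eqref{eq:var} along the trajectory with input $u+\theta\nu$. For almost every $t$, the map $\theta\mapsto\Sigma(u+\theta\nu)(t)$ is Lipschitz and has right derivative $\zeta_\theta(t)$. Thus $\Sigma(\tu)-\Sigma(u)=\int_0^1\zeta_\theta\,d\theta$. Since~\eqref{eq:var} is positively homogeneous in $\nu$, Minkowski's inequality on $[0,\infty)$ and on $[t_0,\infty)$ gives the reverse bounds. \qed

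\end{document}
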